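# Quasianalyticity and the f-divergence Rate of Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known f-divergence bounds for the GAN estimator with a linear measuring function have order $(\log n/n)^{1/2}$. They assume that the discriminator class contains a witness, such as the log density ratio, for every generator, but their proofs test each generator against its own witness only. We ask what the other witnesses contribute. For analytic generators with smoothly varying densities, the squared total variation, Kullback–Leibler, squared Hellinger and Pearson divergences turn out to have exact almost sure order $\log\log n/n$. No identifiability is needed, and finitely many approximate witnesses suffice. The result extends to ReLU generators with Gaussian output noise and to concave measuring functions. The improvement holds throughout a Denjoy–Carleman class of invertible generators if and only if the class is quasianalytic. Every other class contains a one-parameter GAN whose exact order is $(\log\log n/n)^{1/2}$.

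**Keywords:** discriminator, f-divergence, GAN, law of the iterated logarithm, quasianalytic class.

## 1. Introduction

Generative adversarial networks (GANs), proposed by Goodfellow et al. [9], learn a distribution by training a generator against a discriminator. Training controls only the weak distance that the discriminators measure [2], and a basic task is to turn this control into an f-divergence bound. Zhang et al. [19], Bai et al. [3] and Liang [14] did so for the linear objective. Hasan and Sang [10] gave almost sure versions for four divergences, in a framework with a general measuring function. We work in their framework.

Let $\mathcal F=\{f_w:w\in\mathcal W\}$ be the discriminator class and $\mathcal G=\{g_\theta:\theta\in\Theta\}$ the generator class. Let $\nu$ be the target, and let $Q_\theta$ be the law of $g_\theta(Z)$ for $Z\sim\mu$. Independent i.i.d. samples $X_1,\dots,X_n\sim\nu$ and $Z_1,\dots,Z_m\sim\mu$ give the empirical laws $\nu_n$ and $Q_{\theta,m}$. Write $Pu=\int u\,dP$. For a measuring function $\phi$, the estimator $\hat\theta$ is any minimizer of

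$$d_{\mathcal F,\phi}(Q_{\theta,m},\nu_n)=\sup_{w}\big|Q_{\theta,m}\phi(1-f_w)+\nu_n\phi(f_w)\big|-2\phi(1/2).\tag{1}$$

We assume that a minimizer exists and that the usual measurability conditions hold. The neural net distance is $d_{\mathcal F}(Q,P)=\sup_w|Qf_w-Pf_w|$.

Put $\ell_\theta=dQ_\theta/d\nu$ and $h_\theta=\ell_\theta-1$. For functions on the data space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. The f-divergence is $d_f(Q_\theta\|\nu)=\nu f(\ell_\theta)$. The choices $f(t)=|t-1|/2$, $(\sqrt t-1)^2$, $t\log t$ and $(t-1)^2$ give the total variation (TV), squared Hellinger, Kullback–Leibler (KL) and Pearson divergences. They satisfy

$$d_{TV}^2\le d_H^2\le d_{KL}\le d_{\chi^2}=\|h_\theta\|^2.\tag{2}$$

We write $D(\theta)$ for any one of the four quantities in (2).

Let $I\subset[0,\infty)$ be a closed interval containing $1$ and the values of every $\ell_\theta$. For a bounded continuous $\psi:I\to(0,\infty)$, define the *witness* of $\theta$ by

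$$\omega_\theta=(1-\ell_\theta)\,\psi(\ell_\theta).\tag{3}$$

The three witnesses of [10] are

$$-\log\ell_\theta,\qquad \frac{1-\sqrt{\ell_\theta}}{1+\sqrt{\ell_\theta}},\qquad 1-\ell_\theta.\tag{4}$$

They correspond to $\psi(t)=\log t/(t-1)$, $(1+\sqrt t)^{-2}$ and $1$. The first requires $\min I>0$, which can be arranged whenever these witnesses are uniformly bounded.

For $f(t)=(t-1)^2\psi(t)$ we have $(\nu-Q_\theta)\omega_\theta=d_f(Q_\theta\|\nu)$. Hence $d_f\le d_{\mathcal F}$ when $\mathcal F$ contains the witnesses, and this is the source of the rate $(\log n/n)^{1/2}$. Since $\hat\theta$ is not known in advance, the hypothesis is needed for every $\theta$. Yet the argument uses only $\omega_{\hat\theta}$. Our question is the following.

> For a fixed GAN, do the witnesses of the other generators improve the rate, and if so, when?

For quasianalytic models we prove $d_f\le Cd_{\mathcal F}^2$, which leads to the exact order $\log\log n/n$. For every Denjoy–Carleman class that is not quasianalytic, we construct a GAN with exact order $(\log\log n/n)^{1/2}$. These results also address the question of optimality raised at the end of [10].

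Fast rates were known in other settings. Puchkin et al. [15] proved a Jensen–Shannon bound of order $\log n/n$, plus approximation errors, for the logarithmic objective. Biau et al. [4] proved asymptotic normality under uniqueness and nondegeneracy assumptions, which overparameterized networks violate. For finite Gaussian location mixtures, Doss et al. [6] showed that the Hellinger distance is equivalent to a distance between finitely many moments. Gassiat and van Handel [8] studied normalized density differences in finite mixtures.

Our use of resolution of singularities follows Watanabe's standard form for analytic likelihoods [18]. We apply it to a weak norm, so that the densities themselves need only be smooth. The dimension count in Proposition 2.2 follows Sontag [16] and Amir et al. [1], who used it to prove injectivity.

Section 2 proves the inequalities. Section 3 derives the convergence rates and shows that quasianalyticity is necessary. Section 4 concludes.

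## 2. Inequalities for the GAN estimator

We first bound the divergences by the square of the neural net distance. We then bound that distance at the minimizer of (1).

**Definition 2.1.** Let $1=M_0\le M_1\le\cdots$ be log-convex, with $\sup_{r\ge1}(M_{r+1}/M_r)^{1/r}<\infty$. A smooth function $K$ belongs to the *Denjoy–Carleman class* $C^M$ if on each compact set

$$|\partial^\alpha K|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$$

for some $C$ and all multi-indices $\alpha$. The class is *quasianalytic* if

$$\sum_{r\ge1}\frac{M_{r-1}}{rM_r}=\infty.\tag{5}$$

These classes contain the analytic functions. They are closed under products, composition and inversion of diffeomorphisms [5]. By the Denjoy–Carleman theorem, (5) holds exactly when functions of the class on a connected domain are determined by their Taylor series at one point. The choice $M_r=1$ gives the analytic functions. For $\beta\ge0$, the choice $M_r=(\log(r+e))^{\beta r}$ is quasianalytic exactly when $\beta\le1$.

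We use the following form of resolution of singularities.

**Theorem 2.1** ([11] for analytic functions, [5] in general). *Let $K\not\equiv0$ belong to a quasianalytic class on a connected open set $O\subset\mathbb R^k$, and let $\Xi\subset O$ be compact. There are finitely many smooth maps $\pi:(-2,2)^k\to O$ such that the sets $\pi([-1,1]^k)$ cover $\Xi$ and each $K\circ\pi$ is a monomial times a smooth function without zeros.*

**Lemma 2.1.** *Let $F$ be a $C^\infty$ map from an open set $O\subset\mathbb R^k$ to a Banach space $\mathbb B$, and let $\Xi\subset O$ be compact. Suppose that $\|TF\|^2$ belongs to a quasianalytic class, for some injective bounded linear map $T$ from $\mathbb B$ to a Hilbert space. Then $\{\xi\in\Xi:F(\xi)\ne0\}$ is covered by finitely many sets $\pi([-1,1]^k)$ such that*

$$F(\pi(y))=y^\alpha G(y),\tag{6}$$

*where $G:(-2,2)^k\to\mathbb B$ is smooth and has no zeros. In particular, $\{F(\xi)/\|F(\xi)\|_{\mathbb B}:\xi\in\Xi,\ F(\xi)\ne0\}$ is relatively compact.*

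**Proof.** The set $\Xi$ meets finitely many components of $O$. Discard those on which $F\equiv0$, and apply Theorem 2.1 to $\|TF\|^2$ on the others. This function is nonnegative, so in each chart

$$\|TF(\pi(y))\|^2=y^{2\alpha}K_0(y),\qquad K_0>0.$$

Suppose that $\alpha_1\ge1$. Since $T$ is injective, $F\circ\pi$ vanishes on $\{y_1=0\}$. Hence $F\circ\pi=y_1F_1$, where

$$F_1(y)=\int_0^1\partial_1(F\circ\pi)(ty_1,y_2,\dots,y_k)\,dt$$

is smooth. By continuity, $\|TF_1\|^2$ has the same form with $\alpha_1$ reduced by one. Repeating this step in each coordinate gives (6) with $\|TG\|^2=K_0>0$. The normalized values of $F$ lie in the images of $[-1,1]^k$ under the finitely many continuous maps $\pm G/\|G\|_{\mathbb B}$. ∎

**Definition 2.2.** The model $\{Q_\theta\}$ is *quasianalytic at $\nu$* if $\{h_\theta:\theta\in\Theta\}\subset F(\Xi)$, where $F,\Xi,T$ are as in Lemma 2.1 with $\mathbb B=L^2(\nu)$, and $(\xi,\xi')\mapsto\langle TF(\xi),TF(\xi')\rangle$ belongs to a quasianalytic class.

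**Proposition 2.1.** *Let $\Theta\subset\mathbb R^W$ be compact and $\nu=Q_{\theta_0}$. The model is quasianalytic at $\nu$ in each of the following cases.*

*(a) The law $\mu$ has compact support. For some open $O\supset\Theta$, the map $(\theta,z)\mapsto g_\theta(z)$ belongs to a quasianalytic class near $O\times\operatorname{supp}\mu$, and $\theta\mapsto\ell_\theta\in L^2(\nu)$ is $C^\infty$ on $O$.*

*(b) The generator is $N_\theta(Z')+\sigma Z''$, where $\sigma>0$ is fixed and $Z''$ is an independent standard Gaussian vector. Either $N_\theta$ is a network with analytic activations and $Z'$ is bounded, or $N_\theta$ is a ReLU network and $Z'$ is uniform on a cube. The output may also be clipped coordinatewise to a fixed cube.*

**Proof.** (a) Take $F(\theta)=h_\theta$. Let $Th$ be the Fourier transform of the measure $h\,d\nu$, viewed in $L^2$ of the centered Gaussian law with covariance twice the identity. Then $T$ is bounded and injective, and

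$$\langle Th_\theta,Th_{\theta'}\rangle=A(\theta,\theta')-A(\theta,\theta_0)-A(\theta_0,\theta')+A(\theta_0,\theta_0),$$

where

$$A(\theta,\theta')=\iint e^{-|g_\theta(z)-g_{\theta'}(z')|^2}\,d\mu(z)\,d\mu(z').$$

The integrand belongs to the class of $g$, and its derivative bounds pass to the integral.

(b) Choose $R$ with $|N_\theta(Z')|\le R$ for all $\theta\in\Theta$. Before clipping, the density of $\nu$ satisfies $\rho_\nu(x)\ge c\exp(-(|x|+R)^2/(2\sigma^2))$. Let $\Phi(y)$ be the density of $y+\sigma Z''$ divided by $\rho_\nu$. For $y$ in a bounded complex set, $|\Phi(y)(x)|\le Ce^{C|x|}$, and this bound is in $L^2(\nu)$. Thus $\Phi$ is an entire map into $L^2(\nu)$. For analytic activations, $F(\theta)=\mathbb E\,\Phi(N_\theta(Z'))-1$ is analytic, and we take $T$ to be the identity.

For a ReLU network, divide the cube into at most $J$ simplices on which $N_\theta$ is affine. The number $J$ depends only on the architecture. Let $a_j$ be the probabilities of these simplices and $y_{ji}$ the images of their vertices. If $(S_i)$ is uniform on the standard simplex, then

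$$h_\theta=F(a,y):=\sum_{j\le J}a_j\,\mathbb E\,\Phi\Big(\sum_iS_iy_{ji}\Big)-1.$$

This map is analytic, and $(a,y)$ stays in a compact set.

Clipping replaces $h_\theta$ by its conditional expectation under $\nu$ given the clipped value. This is a bounded linear operation, so it preserves analyticity. ∎

The smoothness condition in (a) holds if $\mu$ has a positive smooth density on a cube and each $g_\theta$, $\theta\in O$, is a diffeomorphism of that cube. We call this the *invertible case*.

**Theorem 2.2.** *Let the model be quasianalytic at $\nu$, and fix a witness of the form (3). There are $\tau_1,\dots,\tau_q\in\Theta$ and $\varepsilon>0$ such that*

$$\max_{i\le q}|\langle h_\theta,\omega_{\tau_i}\rangle|\ge2\varepsilon\|h_\theta\|\qquad\text{for all }\theta\in\Theta.\tag{7}$$

*Consequently, if*

$$\operatorname{dist}_{L^2(\nu)}\big(\omega_{\tau_i},\ \operatorname{span}(\mathcal F\cup\{1\})\big)<\varepsilon\qquad\text{for }i\le q,\tag{8}$$

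*then there is a constant $C$ such that*

$$d_{\chi^2}(Q_\theta\|\nu)\le C\,d_{\mathcal F}(Q_\theta,\nu)^2\qquad\text{for all }\theta\in\Theta.\tag{9}$$

**Proof.** Let $S$ be the closure of $\{h_\theta/\|h_\theta\|:h_\theta\ne0\}$, which we may assume nonempty. It is compact by Lemma 2.1. Fix $v\in S$. Since $\|h_\theta\|$ is bounded, we can choose $h_{\theta_j}=a_jv_j$ with $0<a_j\to a\in[0,\infty)$ and $v_j\to v$ in $L^2(\nu)$ and almost everywhere. As $\psi$ is bounded and continuous,

$$-a_j^{-1}\langle v,\omega_{\theta_j}\rangle=\nu\big[vv_j\psi(1+a_jv_j)\big]\longrightarrow\nu\big[v^2\psi(1+av)\big]>0.\tag{10}$$

The open sets $\{v:\langle v,\omega_\tau\rangle\ne0\}$, $\tau\in\Theta$, therefore cover $S$. Take a finite subcover. The continuous function $\max_i|\langle v,\omega_{\tau_i}\rangle|$ has a positive minimum $2\varepsilon$ on $S$, which proves (7).

Under (8), choose $\tilde\omega_i\in\operatorname{span}(\mathcal F\cup\{1\})$ within $\varepsilon$ of $\omega_{\tau_i}$. Then

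$$\varepsilon\|h_\theta\|\le\max_i|\langle h_\theta,\tilde\omega_i\rangle|\le C'd_{\mathcal F}(Q_\theta,\nu),$$

where $C'$ bounds the sums of the absolute coefficients of the $\tilde\omega_i$. ∎

Condition (8) holds when all the witnesses belong to $\mathcal F$, as in Corollaries 3.2–3.4 of [10]. For analytic densities, the number of witnesses needed can be determined.

**Proposition 2.2.** *Let $O\subset\mathbb R^W$ be open and connected, and let $\Theta\subset O$ be compact. Suppose that $\theta\mapsto\log\ell_\theta\in L^\infty(\nu)$ is analytic on $O$. For each witness in (4), inequality (7) holds with $q=W+1$ and some $\varepsilon>0$, for almost every $(\tau_1,\dots,\tau_{W+1})\in O^{W+1}$. For some such models, no $W$ functions in $L^2(\nu)$ can replace the witnesses in (7).*

**Proof.** Apply Lemma 2.1 to $F(\theta)=h_\theta$. In each chart put $\Psi(y,\tau)=\langle G(y),\omega_\tau\rangle$. This function is smooth, and it is analytic in $\tau$. By (6), $G(y)$ is a limit of multiples of $h_{\pi(y_j)}$ with $y_j\to y$. So (10) shows that $\Psi(y,\cdot)\not\equiv0$.

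At any zero of $\Psi$, some derivative $\partial_\tau^\beta\Psi$ therefore vanishes and has nonzero $\tau$-gradient. It follows that

$$\{(y,\tau_1,\dots,\tau_{W+1}):\Psi(y,\tau_i)=0\text{ for all }i\}$$

lies in countably many submanifolds of codimension $W+1$. Since $y$ has only $W$ coordinates, the projection of this set to $O^{W+1}$ is null. Outside these null sets, $\max_i|\Psi(y,\tau_i)|/\|G(y)\|$ has a positive minimum on $[-1,1]^W$ in every chart. This gives (7).

For the last claim, take bounded orthonormal functions $e_1,\dots,e_{2W}$ of mean zero and a small $c>0$, and set

$$h_\theta=c\sum_{i\le W}\big(\sin\theta_i\;e_{2i-1}+(1-\cos\theta_i)\,e_{2i}\big),\qquad\theta\in[-\pi,\pi]^W.$$

If $W$ functions satisfied (7), their inner products with $h_\theta$ would define a smooth map from the $W$-torus to $\mathbb R^W$ having $0$ as a regular value with exactly one preimage. This is impossible, since such a map has degree zero modulo two. ∎

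We now turn to the estimator. Put $\mathcal U=\{f_w-1/2\}$, and assume that $\mathcal U=-\mathcal U$ and $\|u\|_\infty\le B$ for all $u\in\mathcal U$. We consider two cases.

**(A)** The measuring function is $\phi(x)=x$. Here we set $\mathcal V=\mathcal U$.

**(B)** The function $\phi$ is concave and nonnegative on $[1/2-B,1/2+B]$ and has a derivative $\phi'(1/2)>0$. Also $t\mathcal U\subset\mathcal U$ for $0\le t\le1$, and the class $\mathcal V=\{u/\|u\|_\infty:0\ne u\in\mathcal U\}$ satisfies $4\gamma:=\inf_{v\in\mathcal V}\nu|v|>0$.

Nonnegativity, which can be arranged by adding a constant to $\phi$, makes the absolute value in (1) inactive. Let $\mathcal V^*$ consist of the members of $\mathcal V$ and their positive parts. Define

$$\Delta_n=\sup_{v\in\mathcal V^*}|(\nu_n-\nu)v|,\qquad \Delta_m'=\sup_{\theta\in\Theta,\,v\in\mathcal V^*}|(Q_{\theta,m}-Q_\theta)v|,$$

and put $\Delta=\Delta_n+\Delta_m'$ and $R_\theta=\nu_n-Q_{\theta,m}$.

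**Lemma 2.2.** *The inequality*

$$\sup_{u\in\mathcal U}|R_{\hat\theta}u|\le C_0\sup_{v\in\mathcal V}|R_\theta v|\tag{11}$$

*holds in case (A) for all $\theta$, with $C_0=1$. It holds in case (B) whenever $\|h_\theta\|+\Delta\le\gamma$, with $C_0=2B/\gamma$.*

**Proof.** In case (A), symmetry shows that (1) equals $\sup_u|R_\theta u|$, and (11) follows.

In case (B), rescale so that $\phi'(1/2)=1$. Put

$$b(t)=t+\phi(1/2)-\phi(1/2+t),\qquad c(t)=b(t)+b(-t).$$

Both functions are convex and nonnegative, and both are $o(|t|)$ at zero. The objective (1) becomes

$$L(\theta)=\sup_{u\in\mathcal U}\big[R_\theta u-\nu_nb(u)-Q_{\theta,m}b(-u)\big].$$

Define $J(x)=\sup_{0\le s\le1}[sx-c(\gamma Bs)]$. This function is convex, vanishes at zero and is positive for $x>0$. Hence it is strictly increasing on $[0,\infty)$.

For $v\in\mathcal V$, either the positive or the negative part has $\nu$-integral at least $2\gamma$. That part has integral at least $\gamma$ under both $\nu_n$ and $Q_{\theta,m}$. By Jensen's inequality,

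$$\nu_nb(tv)+Q_{\theta,m}b(-tv)\ge c(\gamma t),\qquad 0\le t\le B.$$

Therefore $L(\theta)\le J(B\sup_v|R_\theta v|)$.

Now fix $u\in\mathcal U$ and test $\hat\theta$ with $\pm\gamma su/2$. The two penalty terms sum to at most $2c(\gamma Bs/2)\le c(\gamma Bs)$. Therefore $L(\hat\theta)\ge J(\gamma|R_{\hat\theta}u|/2)$. Since $L(\hat\theta)\le L(\theta)$ and $J$ is strictly increasing, (11) follows. ∎

## 3. Exact convergence rates of the f-divergences

Write $\delta_n=(\log\log n/n)^{1/2}$. We call the discriminators *admissible* if (A) or (B) holds, $\mathcal V$ is $\nu$-Donsker, and $\mathcal V\circ\mathcal G$ is $\mu$-Donsker. Bounded classes of finite pseudo-dimension are Donsker. So are bounded classes that are uniformly Lipschitz in a bounded finite-dimensional parameter. Taking positive parts preserves the property [17].

We use the following standard facts.

**Theorem 3.1** [7, 13, 17]. *Let $\mathcal H$ be a uniformly bounded $P$-Donsker class. Then $\mathbb E\sup_{v\in\mathcal H}|(P_n-P)v|^2=O(1/n)$. Almost surely, the sequence $(P_n-P)/(\sqrt2\,\delta_n)$ is relatively compact in $\ell^\infty(\mathcal H)$, and its limit points are exactly the maps $v\mapsto P(vh)$ with $Ph=0$ and $Ph^2\le1$.*

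For the lower bounds we take a deterministic sequence $m=m(n)\ge n$. Then $\mathbb E\Delta_m'=o(\delta_n)$. Conditioning on $(X_i)$ and applying Fatou's lemma shows that any subsequence determined by $(X_i)$ almost surely has a further subsequence on which

$$\Delta_m'=o(\delta_n).\tag{12}$$

### 3.1. TV, KL, Hellinger and Pearson rates for quasianalytic models

We say that the model has a *tangent* at $\nu$ if $h_{\theta(t)}=th^*+o(t)$ in $L^2(\nu)$ as $t\downarrow0$, for some parameters $\theta(t)\in\Theta$ and some unit vector $h^*$.

After reparameterization, any segment from $\theta_0$ along which $h_\theta$ is smooth with a nonzero Taylor series gives a tangent. In Proposition 2.1(a), quasianalyticity provides such a segment whenever $\Theta$ is convex and the model contains two different laws. In Proposition 2.1(b), it suffices that an output bias can be varied.

**Theorem 3.2.** *Let $\nu=Q_{\theta_0}$. Suppose that the model is quasianalytic at $\nu$ and that the discriminators are admissible and satisfy (8). Then each of the four quantities in (2) satisfies*

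$$\mathbb E\,D(\hat\theta)\le C\Big(\frac1n+\frac1m\Big),\qquad D(\hat\theta)=O_{a.s.}\Big(\frac{\log\log n}{n}+\frac{\log\log m}{m}\Big).\tag{13}$$

*If the model has a tangent at $\nu$ and $m=m(n)\ge n$, then almost surely*

$$0<\limsup_{n\to\infty}\frac{n}{\log\log n}\,D(\hat\theta)<\infty.\tag{14}$$

**Proof.** Apply Lemma 2.2 with $\theta=\theta_0$, assuming $\Delta\le\gamma$ in case (B). It gives $d_{\mathcal F}(Q_{\hat\theta},\nu)\le C\Delta$. By (2) and (9),

$$D(\hat\theta)\le C\Delta^2.$$

In case (B) this also holds when $\Delta>\gamma$, because $\|h_\theta\|$ is bounded. Theorem 3.1 now gives (13) and the upper bound in (14).

For the lower bound, put $t_n=\sqrt2\,\delta_n$. Since $\nu h^*=0$ and $\|h^*\|=1$, Theorem 3.1 almost surely gives a subsequence on which

$$\sup_{v\in\mathcal V}\big|(\nu_n-\nu)v-t_n\langle h^*,v\rangle\big|=o(t_n).$$

Pass to a further subsequence satisfying (12). Along it, $\sup_v|R_{\theta(t_n)}v|=o(t_n)$. Lemma 2.2 gives $\sup_u|R_{\hat\theta}u|=o(t_n)$, and hence

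$$\sup_{u\in\mathcal U}|\langle h_{\hat\theta}-t_nh^*,u\rangle|=o(t_n).$$

Thus $d_{\mathcal F}(Q_{\hat\theta},\nu)/t_n\to\sup_u|\langle h^*,u\rangle|$. This limit is positive, as one sees by applying (9) to $\theta(t)$ and letting $t\downarrow0$. Since $d_{\mathcal F}\le2Bd_{TV}$, the lower bound follows from (2). ∎

**Remark 3.1.** Corollaries 3.2–3.4 of [10] give order $(\log n/n)^{1/2}+(\log m/m)^{1/2}$, and Liang's bounds [14] have the same order. Theorem 3.2 doubles the exponent. Liang's bounds also contain the additive error $\sup_\theta\inf_w\|\omega_\theta-f_w\|_\infty$. By (8), this error disappears once it is smaller than a threshold that does not depend on $n$. On the other hand, Liang's constants are explicit in the pseudo-dimension, whereas ours depend on the model and are not explicit.

**Remark 3.2.** The theorem extends to every convex $f$ for which $f(t)/(t-1)^2$ is positive, continuous and bounded on $I$. Indeed, such an $f$ satisfies $c(\sqrt t-1)^2\le f(t)\le C(t-1)^2$ on $I$.

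**Remark 3.3.** The smoothness of $\ell_\theta$ in Proposition 2.1(a), and the noise in Proposition 2.1(b), cannot simply be omitted. Take $g_\theta(z)=(1-\theta)z$ with $Z$ uniform on $[0,1]$, $0\le\theta\le1/2$ and $\nu=Q_0$. Then $d_{\chi^2}=\theta/(1-\theta)$, while $d_{\mathcal F}\le2B\theta$. So (9) fails for every bounded discriminator class.

### 3.2. Bounds for networks and for arbitrary targets

The hypotheses on the discriminators can all be verified for ordinary networks.

**Corollary 3.1.** *Consider the invertible case of Proposition 2.1(a) or the clipped case of Proposition 2.1(b). Let $u_w=f_w-1/2$ be a tanh network with at least one hidden layer and a linear output layer. Let its weight matrices and biases range over closed balls of positive radius about zero. Then the conclusions of Theorem 3.2 hold for $\phi(x)=x$ and for every $\phi$ as in (B).*

**Proof.** The generators take values in a cube $\mathcal X=\operatorname{supp}\nu$ and are Lipschitz in $\theta$, uniformly in the input. Case (A) is therefore admissible.

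For case (B), apply Lemma 2.1 to $w\mapsto u_w\in C^1(\mathcal X)$, with $T$ the inclusion into $L^2(\nu)$. Then $\mathcal V$ lies in finitely many families $\pm G(y)/\|G(y)\|_\infty$, with $y$ in a compact cube. Compactness gives $\inf_v\nu|v|>0$. These families are Lipschitz in both $y$ and $x$, so $\mathcal V$ and $\mathcal V\circ\mathcal G$ are Donsker.

It remains to check (8). Using one unit in each layer, we see that $\mathcal U$ contains $x\mapsto\kappa(a\cdot x+b)$ for all small $(a,b)$, where $\kappa$ is analytic, bounded and nonconstant. No derivative of $\kappa$ vanishes on an interval. Differentiating in $a$ at zero shows that the closed span of $\mathcal U$ contains every polynomial, so it equals $L^2(\nu)$. ∎

The original GAN with a sigmoid output is the case $\phi(1/2+t)=\text{const}-\log(1+e^{-t})$. For these fixed models, the corollary improves the order $\log n/n$ of [15] to $1/n$ in expectation and removes the discriminator approximation error.

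The constant in (9) can also be made uniform over the targets in the model. This gives a bound for targets outside it.

**Corollary 3.2.** *Let the model be quasianalytic at $\nu_0$, with all $dQ_\theta/d\nu_0$ between two positive constants. Let $\omega_{\theta,\theta'}$ be one of the witnesses (4), formed with $Q_{\theta'}$ in place of $\nu$. There is $\varepsilon>0$ such that, if every $\omega_{\theta,\theta'}$ has $L^2(\nu_0)$-distance less than $\varepsilon$ from $\operatorname{span}(\mathcal F\cup\{1\})$, then*

$$d_{\chi^2}(Q_\theta\|Q_{\theta'})\le C\,d_{\mathcal F}(Q_\theta,Q_{\theta'})^2\qquad\text{for all }\theta,\theta'.$$

*In case (A), every target $\nu$ then satisfies*

$$d_{TV}(Q_{\hat\theta},\nu)\le C'\Big(\inf_\theta d_{TV}(Q_\theta,\nu)+\Delta\Big),$$

*where $C'$ does not depend on $\nu$.*

**Proof.** Take densities and norms relative to $\nu_0$. Lemma 2.1, applied to $F(\xi)-F(\xi')$, shows that the normalized differences $\ell_\theta-\ell_{\theta'}$ have compact closure $S$. Each $-\omega_{\theta,\theta'}$ equals $\ell_\theta-\ell_{\theta'}$ times a function lying between two fixed positive constants. So every $v\in S$ has a nonzero inner product with the witness of any sufficiently close normalized difference. The rest of the proof of Theorem 2.2 applies, and $d_{\chi^2}(Q_\theta\|Q_{\theta'})\le C\|\ell_\theta-\ell_{\theta'}\|^2$ gives the first claim.

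For every $\theta$, Lemma 2.2 gives

$$d_{\mathcal F}(Q_{\hat\theta},Q_\theta)\le2d_{\mathcal F}(Q_\theta,\nu)+2\Delta\le4Bd_{TV}(Q_\theta,\nu)+2\Delta.$$

The second claim follows from the first and the triangle inequality. ∎

### 3.3. Lower bounds without quasianalyticity

**Theorem 3.3.** *Suppose that the series in (5) converges. There is a family $(g_\theta)$ of diffeomorphisms of $[0,1]$, jointly of class $C^M$ in $(\theta,z)$, with the following property. Take $\Theta=[0,1]$, let $\mu=\nu=Q_0$ be uniform, and let $\phi(x)=x$. There is an admissible class $\mathcal U$ containing all the witnesses (4) such that, for $m=m(n)\ge n$ and every choice of minimizers, almost surely*

$$0<\limsup_{n\to\infty}\Big(\frac{n}{\log\log n}\Big)^{1/2}D(\hat\theta)<\infty$$

*for each of the four quantities in (2).*

**Proof.** The generator will be able to move one Fourier coefficient by $s$ only by adding an oscillation of amplitude about $\sqrt s$. The other witnesses will be almost orthogonal to that oscillation.

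*Step 1: construction.* Convergence of the series and log-convexity imply $M_r^{1/r}\to\infty$. We choose smooth functions $0\le\beta_i\le1$, $i\ge1$, supported in $(2^{-i},2^{1-i})$ and equal to one on an interval $I_i$, such that

$$|\beta_i^{(r)}|\le C_i\,r!\,M_r\qquad\text{for all }r.$$

Such functions exist by [12, Theorem 1.3.5]. For a nonincreasing summable positive sequence $(c_r)$, that theorem gives a smooth probability density supported in $[0,\sum c_r]$ whose $r$th derivative is bounded by $2^r/(c_0\cdots c_r)$. Take $c_0$ small and $c_r=\min\{c_0,2M_{r-1}/(rM_r)\}$, and convolve with the indicator of an interval.

Put $e_\lambda(x)=\sqrt2\cos(2\pi\lambda x)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Let

$$n_l=16^l,\qquad \eta_l=\tfrac12\delta_{n_l}^{1/2}=2^{-l-1}(\log\log n_l)^{1/4}.$$

We will choose large integers in the order $\Lambda_1,k_1,\Lambda_2,k_2,\dots$, with $k_{i+1}\ge2k_i$. Let $J_i=\{l:2k_i<l\le3k_i\}$. Place points $\tau_l$, $l\in J_i$, in increasing order in $I_i$, with spacing $|I_i|/k_i$. For $l\in J_i$ define

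$$\lambda_l=\Lambda_il,\qquad a_l(\theta)=\eta_l\,\beta_i(\theta)\operatorname{sinc}\big(k_i(\theta-\tau_l)/|I_i|\big).$$

Set

$$h_\theta=\sum_iH_i(\theta,\cdot),\qquad H_i(\theta,\cdot)=\sum_{l\in J_i}\Big(\tfrac12a_l(\theta)e_{\lambda_l}+a_l(\theta)^2e_1\Big).\tag{15}$$

For each $\theta$, at most one $H_i$ is nonzero. Also $h_0=0$ and

$$h_{\tau_l}=\tfrac12\eta_le_{\lambda_l}+\eta_l^2e_1.\tag{16}$$

*Step 2: regularity.* Here $C_i$ denotes constants that may depend on $\beta_i$, $I_i$ and $\Lambda_i$, but not on $k_i$. The products of sinc and cosine factors in $H_i$ have derivatives of total order $r$ bounded by $\sqrt2(C_ik_i)^r$. Since $k_i^r\le r!\,e^{k_i}$ and $M_r^{1/r}\to\infty$, this is at most $C_ie^{k_i}r!M_r$ with a new $C_i$.

We have $\sum_{l\in J_i}\eta_l=O(k_i4^{-k_i})$. The Leibniz rule, together with $M_jM_{r-j}\le M_r$ and $(r+1)^2\le4^r$, gives

$$|\partial^\alpha H_i|\le C_ik_i(e/4)^{k_i}\cdot4^{|\alpha|}|\alpha|!\,M_{|\alpha|}.$$

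Choose $k_i$ so large that $C_ik_i(e/4)^{k_i}\le2^{-i}/100$. Then $h$ is jointly of class $C^M$, has mean zero in $x$, and satisfies $|h|\le1/100$.

Let $g_\theta$ be the inverse of $x\mapsto x+\int_0^xh_\theta$. It is jointly of class $C^M$, and $Q_\theta$ has density $1+h_\theta$. Let $\mathcal U$ consist of $\pm e_1$ and all $\pm\omega_\tau$ of the three types (4). The witnesses satisfy $\|\omega_\tau\|_\infty\le1/40$. Both $\mathcal U$ and $\mathcal U\circ\mathcal G$ are uniformly bounded and uniformly Lipschitz on $[0,1]$, so they are Donsker.

*Step 3: near orthogonality.* We arrange that

$$|\langle e_{\lambda_l},\omega_\tau\rangle|\le\eta_l\qquad\text{for all }i,\ l\in J_i\text{ and }\tau.\tag{17}$$

Only $\tau$ in the support of some $\beta_j$ needs attention.

- If $j<i$, then $h_\tau$ is a trigonometric polynomial whose degree is bounded by the earlier choices. All these polynomials satisfy $|h_\tau|\le1/2$ on a common complex strip. Their witnesses are periodic, holomorphic and uniformly bounded there, so $|\langle e_\lambda,\omega_\tau\rangle|\le Ce^{-c\lambda}$ for some $c>0$. A large $\Lambda_i$ gives (17) for all $l$.
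- If $j=i$, then $\omega_\tau=-\psi(1)h_\tau+O(k_i^216^{-k_i})$ uniformly, with $\psi(1)\le1$. The first term contributes at most $\eta_l/2$. So does the second when $k_i$ is large, because $\eta_l\ge8^{-k_i}/2$.
- If $j>i$, then $\|\omega_\tau\|_\infty=O(k_j4^{-k_j})$. A large $k_j$ gives (17) for all earlier indices $l$.

*Step 4: fluctuations of the data.* For $l\in\bigcup_iJ_i$, consider the independent events

$$\sum_{n_{l-1}<j\le n_l}e_1(X_j)\ge n_l\delta_{n_l}.$$

By the Berry–Esseen theorem, their probabilities are $l^{-8/15+o(1)}$. Since $\sum_{l\in J_i}1/l\ge1/3$ for every $i$, infinitely many of them occur almost surely. By the law of the iterated logarithm, the sum over $j\le n_{l-1}$ is eventually at most $n_l\delta_{n_l}/2$ in absolute value.

We therefore obtain infinitely many $n=n_l$, with $l\in\bigcup_iJ_i$, such that

$$\nu_ne_1\ge\delta_n/2,\qquad \sup_\tau|(\nu_n-\nu)\omega_\tau|\le\delta_n/20.$$

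The second inequality comes from Theorem 3.1 and $\|\omega_\tau\|\le1/40$. Pass to a further subsequence satisfying (12).

*Step 5: the minimizer.* Recall that $\eta_l^2=\delta_n/4$. By (16) and (17), every witness satisfies

$$|(\nu_n-Q_{\tau_l})\omega_\tau|\le\frac{\delta_n}{20}+\frac{\eta_l^2}{2}+\frac{\eta_l^2}{40}<\frac{\delta_n}{4}.$$

On the other hand, $(\nu_n-Q_{\tau_l})e_1=\nu_ne_1-\delta_n/4\ge\delta_n/4$. So the objective at $\tau_l$ is at most $\nu_ne_1-\delta_n/4+\Delta_m'$.

Put $s(\theta)=\sum_la_l(\theta)^2=Q_\theta e_1$. Testing with $e_1$ shows that the objective at any $\theta$ is at least $\nu_ne_1-s(\theta)-\Delta_m'$. Every minimizer therefore satisfies

$$s(\hat\theta)\ge\delta_n/4-o(\delta_n).\tag{18}$$

It remains to compare $s$ with $d_{TV}^2$. Fix $\theta$ in the support of $\beta_i$, and let $l_0=\min J_i$. For some real $t$ we have $a_l=\eta_l\beta_i(\theta)\operatorname{sinc}(t-l)$ for all $l\in J_i$. Since $\eta_{l+1}\le\frac34\eta_l$, every $l\in J_i$ with $|t-l|\ge1/2$ satisfies

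$$|a_l|\le(3/4)^{l-l_0}\big(1+2(l-l_0)\big)|a_{l_0}|.$$

At most one index has $|t-l|<1/2$. Hence $s(\theta)\le C\max_la_l^2$. Moreover,

$$|a_l|=2|\langle h_\theta,e_{\lambda_l}\rangle|\le4\sqrt2\,d_{TV}(Q_\theta,\nu).$$

Together with (18) and (2), this proves the lower bound.

Finally, $\mathcal U$ contains the Pearson witnesses, so $D(\hat\theta)\le d_{\mathcal F}(Q_{\hat\theta},\nu)\le2\Delta=O_{a.s.}(\delta_n)$. ∎

Proposition 2.1(a) and Theorems 3.2 and 3.3 give the following characterization.

**Corollary 3.3.** *Consider all GANs in the invertible case with generators of class $C^M$, compact $\Theta$, a target in the model, $\phi(x)=x$, $m\ge n$, and admissible discriminators containing the witnesses. The bound $D(\hat\theta)=O_{a.s.}(\log\log n/n)$ holds for all of them if and only if $C^M$ is quasianalytic. Otherwise, the best order valid for all of them is $(\log\log n/n)^{1/2}$.*

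The general upper bound in the last sentence is the usual one. In the invertible case, the density ratios are bounded above and below, so each witness gives $D\le Cd_{\mathcal F}$.

## 4. Conclusion

For quasianalytic models, finitely many witnesses of other generators detect every direction in which the model can approach the target. The f-divergence error is then bounded by the square of the neural net distance, and its exact almost sure order is $\log\log n/n$. In any Denjoy–Carleman class that is not quasianalytic, the model can approach the target through infinitely many nearly orthogonal directions. The rate of Hasan and Sang is then optimal up to replacing $\log n$ by $\log\log n$.

The constants in the fast rate come from compactness. Bounding them in terms of the architecture and the noise level would show at what sample size the fast rate takes over, and this remains open.

## References

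[1] Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. (2023), *Neural Injective Functions for Multisets, Measures and Graphs via a Finite Witness Theorem*, NeurIPS.

[2] Arora, S., Ge, R., Liang, Y., Ma, T., Zhang, Y. (2017), *Generalization and Equilibrium in Generative Adversarial Nets (GANs)*, ICML.

[3] Bai, Y., Ma, T., Risteski, A. (2019), *Approximability of Discriminators Implies Diversity in GANs*, ICLR.

[4] Biau, G., Cadre, B., Sangnier, M., Tanielian, U. (2020), *Some Theoretical Properties of GANs*, Annals of Statistics, 48.

[5] Bierstone, E., Milman, P. D. (2004), *Resolution of Singularities in Denjoy–Carleman Classes*, Selecta Mathematica, 10.

[6] Doss, N., Wu, Y., Yang, P., Zhou, H. H. (2023), *Optimal Estimation of High-Dimensional Gaussian Location Mixtures*, Annals of Statistics, 51.

[7] Dudley, R. M., Philipp, W. (1983), *Invariance Principles for Sums of Banach Space Valued Random Elements and Empirical Processes*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 62.

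[8] Gassiat, E., van Handel, R. (2014), *The Local Geometry of Finite Mixtures*, Transactions of the American Mathematical Society, 366.

[9] Goodfellow, I., et al. (2014), *Generative Adversarial Nets*, NIPS.

[10] Hasan, M., Sang, H. (2025), *f-divergence Analysis of Generative Adversarial Network*, Foundations of Computing and Decision Sciences, 50(4).

[11] Hironaka, H. (1964), *Resolution of Singularities of an Algebraic Variety over a Field of Characteristic Zero*, Annals of Mathematics, 79.

[12] Hörmander, L. (1983), *The Analysis of Linear Partial Differential Operators I*, Springer.

[13] Kuelbs, J., Dudley, R. M. (1980), *Log Log Laws for Empirical Measures*, Annals of Probability, 8.

[14] Liang, T. (2021), *How Well Generative Adversarial Networks Learn Distributions*, Journal of Machine Learning Research, 22.

[15] Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., Naumov, A. (2024), *Rates of Convergence for Density Estimation with Generative Adversarial Networks*, Journal of Machine Learning Research, 25.

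[16] Sontag, E. D. (2002), *For Differential Equations with r Parameters, 2r+1 Experiments Are Enough for Identification*, Journal of Nonlinear Science, 12.

[17] van der Vaart, A. W., Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

[18] Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.

[19] Zhang, P., Liu, Q., Zhou, D., Xu, T., He, X. (2018), *On the Discrimination-Generalization Tradeoff in GANs*, ICLR.
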